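\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\scp}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Nmin}{N_{\mathrm{min}}}
\newcommand{\Ninc}{N_{\mathrm{inc}}}
\DeclareMathOperator{\id}{Id}
\DeclareMathOperator{\tr}{tr}

\title{An inertial forward-backward algorithm with the\\
spectral convergence rates of conjugate gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many evaluations of a nonlinear operator $B$ are needed to solve $0\in(A+B)(x)$ when $B$ is co-coercive with respect to a linear map $L$. The standard bounds depend on the largest eigenvalue of $L$. We show that the true complexity depends on the whole spectrum $\lambda_1\ge\lambda_2\ge\dots$, as it does for conjugate gradients on linear systems. For composite convex minimization with initial distance $R$ and accuracy $\eps$, the deterministic complexity is, for every $L$ and up to absolute constants,
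\[
\inf_{m>0}\Big\{R\sqrt{m/\eps}+\sum_i\log_+(\lambda_i/m)\Big\}.
\]
It is attained by an inertial forward-backward algorithm that has no information about $L$. For general monotone inclusions the same formula holds with $Rm/\eps$ as the first term, up to logarithmic factors that disappear for polynomially decaying spectra. For such spectra, the optimal errors after $k$ evaluations are of order $\lambda_kR^2/k^2$ for function values and $\lambda_kR/k$ for residuals. The results hold in Hilbert space and need no second derivatives.
\end{abstract}

\section{Introduction}

Many problems in imaging and machine learning take the form
\begin{equation}\label{eq:inclusion}
\text{find } x\in X:\quad 0\in(A+B)(x),
\end{equation}
where $X$ is a real Hilbert space, $A$ is a known maximal monotone operator and $B:X\to X$ is available through evaluations. The main special case is $A=\partial G$, $B=\nabla Q$, that is,
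\begin{equation}\label{eq:min}
\min_x\ F(x)=G(x)+Q(x),
\end{equation}
with $G$ proper, closed and convex and $Q$ convex and differentiable. Throughout, we are given a point $x^0$ and a number $R>0$ such that some solution $x^*$ satisfies $\norm{x^0-x^*}\le R$.

Lorenz and Pock~\cite{LP} measure the regularity of $B$ by a linear map instead of a Lipschitz constant. Let $L\ne0$ be bounded, selfadjoint and positive semi-definite. We call $B$ \emph{co-coercive with respect to $L$} if
\begin{equation}\label{eq:coco}
\scp{Bx-By}{w}^2\le\scp{Bx-By}{x-y}\,\scp{Lw}{w}\qquad\text{for all }x,y,w\in X.
\end{equation}
For invertible $L$ this reads $\scp{Bx-By}{x-y}\ge\norm{Bx-By}_{L^{-1}}^2$, where $\norm{w}_M^2=\scp{Mw}{w}$. It is the condition of~\cite{LP}, imposed on all pairs of points, as holds in the examples treated there. For twice differentiable $Q$ it means $0\le\nabla^2Q(x)\le L$ for all $x$. A typical case is a data term $Q(u)=\psi(Hu)$ with a blur operator $H$, where $L$ is a multiple of $H^*H$ and has rapidly decaying eigenvalues.

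We ask how fast~\eqref{eq:inclusion} can be solved under~\eqref{eq:coco}, for a given $L$.

\subsection{Inertial methods}

The algorithm of~\cite{LP} combines inertia with a preconditioner. With the step size absorbed into the metric, it reads
\begin{equation}\label{eq:LP}
\begin{cases}
y^k=x^k+\alpha_k(x^k-x^{k-1}),\\
x^{k+1}=(M_k+A)^{-1}(M_k-B)(y^k).
\end{cases}
\end{equation}
Lorenz and Pock prove weak convergence and leave worst-case rates to future work.

For~\eqref{eq:min}, the methods of Nesterov~\cite{Nesterov} and of Beck and Teboulle~\cite{BT} have error $O(\norm LR^2/k^2)$. For~\eqref{eq:inclusion}, anchored methods reach a residual $O(\norm LR/k)$~\cite{Lieder,Kim}. Both bounds are optimal if $L$ is a multiple of the identity and the dimension is large~\cite{NY,ParkRyu}. The metric $M_k=L$ replaces $\norm LR^2$ by $\norm{x^0-x^*}_L^2$, which has the same worst case. In fact, no choice of $\alpha_k$ and $M_k$ made in advance improves the order $\norm LR^2/k^2$, even if $L$ has rank one (Proposition~\ref{prop:fixed}).

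\subsection{Spectral methods}

Quadratic problems behave much better. The conjugate gradient method removes large eigenvalues at the price of one iteration each, and it does so without knowing them~\cite{AL}.

Extensions of this effect to nonlinear problems have used additional structure. The spectrum-dependent bounds of Liu et al.~\cite{Liu} for general convex functions, and the accelerated quasi-Newton method of Jiang and Mokhtari~\cite{JM}, assume a Lipschitz continuous Hessian. The polynomial preconditioners of Doikov and Rodomanov~\cite{DR} are built from a known curvature matrix. Kelner et al.~\cite{Kelner} treat sums of functions on orthogonal subspaces. Under~\eqref{eq:coco} alone, the Hessian may jump between $0$ and $L$, so there is no fixed Hessian to be learned. For known $L$, the problem is one of those in which smoothness and distance are measured in different norms; see Guzm\'an~\cite{Guzman}.

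\subsection{Cutting plane methods}

In dimension $n$, the center of gravity method needs $O(n\log(1/\eps))$ evaluations~\cite{NY}. If the large eigenvalues belong to a known subspace of small dimension, one can nest a cutting plane method and an accelerated method. The cost is then the \emph{product} of the two complexities~\cite{Gladin}. Bubeck and Lee~\cite{BL} use centers of localization sets to improve first-order methods in practice while keeping their guarantees. Barycenters of log-concave priors~\cite{GNT} and mistake bounds involving eigenvalues~\cite{CCG} are familiar in online learning. We will see that acceleration and cutting planes can be combined at the \emph{sum} of their costs, even if the subspace is unknown.

\subsection{Content}

Define
\[
\lambda_i=\sup_{\dim V=i}\ \min_{w\in V,\,\norm w=1}\scp{Lw}{w},
\qquad
D(m)=\sum_{i\ge1}\log_+\frac{\lambda_i}{m}\in[0,\infty],
\]
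where $\log_+=\max(\log,0)$ and $\lambda_i=0$ for $i>\dim X$. For compact $L$, the $\lambda_i$ are the eigenvalues in decreasing order. Put
\begin{equation}\label{eq:N}
\Nmin=\inf_{m>0}\Big\{R\sqrt{\frac m\eps}+D(m)\Big\},
\qquad
\Ninc=\inf_{m>0}\Big\{\frac{Rm}{\eps}+D(m)\Big\}.
\end{equation}
In each case the first term is the classical complexity for the Lipschitz constant $m$. Every eigenvalue above $m$ adds only a logarithm.

In Section~\ref{sec:alg} we define an algorithm that does not know $L$ and solves~\eqref{eq:min} to accuracy $\eps$ with $O(1+\Nmin)$ evaluations (Theorem~\ref{thm:min}). A variant finds a point with residual at most $\eps$ for~\eqref{eq:inclusion} with $O(1+\Ninc)$ evaluations, up to an iterated logarithm (Theorem~\ref{thm:inc}). In Section~\ref{sec:lower} we prove lower bounds of order $\Nmin$ and $\Ninc/\log(2+\Ninc)$ for all deterministic methods, including those that know $L$. Section~\ref{sec:appl} treats particular problem classes. For example, we obtain the following errors with $O(k)$ evaluations; the middle column is optimal.
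\begin{center}
\begin{tabular}{lccc}
\hline
 & classical bound & $\lambda_i\asymp i^{-s}$ & $\tr L<\infty$\\
\hline
function gap in~\eqref{eq:min} & $\norm LR^2/k^2$ & $R^2/k^{2+s}$ & $\tr(L)R^2/k^3$\\
residual in~\eqref{eq:inclusion} & $\norm LR/k$ & $R/k^{1+s}$ & $\tr(L)R/k^2$\\
\hline
\end{tabular}
\end{center}
We count evaluations of $B$. The number of backward steps is never larger. The remaining work is described in Remark~\ref{rem:cost}. The letter $C$ denotes absolute constants.

\section{Proposed algorithm}\label{sec:alg}

The algorithm differs from~\eqref{eq:LP} in two ways. The metric is learned from rejected steps, and the inertial term points to the barycenter of a measure that localizes $x^*$.

It is organized in \emph{runs}. A run has two parameters, an integer $k\ge1$ and a number $m>0$, and uses the scale
\begin{equation}\label{eq:c}
c=\frac{k}{160\,mR^2}.
\end{equation}
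Taking $w=Bx-By$ in~\eqref{eq:coco} shows that $B$ is $1/\norm L$-co-coercive in the usual sense. In particular, $A+B$ is maximal monotone.

\subsection{Learning the metric}

A run starts with $M=m\id$. The following step changes $M$, and the changes are kept for the rest of the run.

\medskip\noindent\textbf{Step $\mathrm{FB}(y)$.} Compute
\[
p=(M+A)^{-1}(M-B)(y),\qquad s=y-p,\qquad d=By-Bp.
\]
If $\norm d_{M^{-1}}\le\norm s_M$, return $p$ and $g=Ms-d$. Otherwise update
\begin{equation}\label{eq:update}
M\leftarrow M+\frac{d\otimes d}{\norm d_{M^{-1}}^2}
\end{equation}
and repeat with the same $y$. Here $(d\otimes d)w=\scp dw d$.

\medskip
The test is a relative error criterion as in~\cite{SS}. The update is a space dilation along a difference of gradients, as in Shor's $r$-algorithm~\cite{Shor}; see also the multidimensional backtracking of~\cite{Kunstner}. We analyze it with the trace and determinant argument of Byrd and Nocedal~\cite{BN}.

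\begin{lemma}\label{lem:metric}
A pair returned by $\mathrm{FB}(y)$ satisfies, with the current $M$,
\begin{equation}\label{eq:hpe}
g\in(A+B)(p),\qquad \scp g{y-p}\ge\tfrac12\norm g_{M^{-1}}^2.
\end{equation}
After a total of $u$ updates we have $\det(M/m)=2^u$ and $u\le3D(m/4)$.
\end{lemma}

\begin{proof}
The inclusion follows from $Ms-By\in A(p)$. The inequality follows from the test and the identity
$\norm d_{M^{-1}}^2=\norm s_M^2-2\scp gs+\norm g_{M^{-1}}^2$.

Let $V$ be the span of the vectors $d$ used in the $u$ updates. All metrics leave $V$ invariant and equal $m\id$ on $V^\perp$, so we take determinants and traces on $V$. By the formula for the determinant of a rank-one update, each update doubles $\det(M/m)$.

Let $L_V$ be the compression of $L$ to $V$, and define $\widehat L=\max(4L_V,m)$ by functional calculus. The $i$th eigenvalue of $L_V$ is at most $\lambda_i$. Hence $\log\det(\widehat L/m)\le D(m/4)$. For a rejected step, \eqref{eq:coco} with $w=\widehat L^{-1}d$ gives
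$\norm d_{\widehat L^{-1}}^4\le\frac14\scp ds\norm d_{\widehat L^{-1}}^2$. Therefore
\[
\norm d_{\widehat L^{-1}}^2\le\tfrac14\scp ds\le\tfrac14\norm d_{M^{-1}}\norm s_M\le\tfrac14\norm d_{M^{-1}}^2 .
\]
So each update increases $\tr(\widehat L^{-1}M)$ by at most $1/4$. Initially this trace is at most $\dim V$. Since $\log t\le t-1$, the final metric satisfies
\[
u\log2-\log\det(\widehat L/m)=\log\det(\widehat L^{-1}M)\le\tr(\widehat L^{-1}M)-\dim V\le u/4 .
\]
The claim follows from $\log2-1/4>1/3$.
\end{proof}

We \emph{abort} a run if it calls for more than $k$ updates. By Lemma~\ref{lem:metric},
\begin{equation}\label{eq:noabort}
\text{a run with }k\ge3D(m/4)\text{ is not aborted.}
\end{equation}

\subsection{Localizing the solution}

Let $\pi$ be the Gaussian with mean $x^0$ and covariance $(R^2/k)\id$. A run maintains a log-concave weight $W$ on $X$, starting from $W\equiv1$. We denote by $z$ the barycenter of the probability measure proportional to $W\pi$.

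The weight will depend on finitely many inner products $\scp hw$. All integrals are taken over $x^0+V$, where $V$ is any finite-dimensional subspace containing the vectors $h$ involved. The results do not depend on $V$, so they are well defined in every Hilbert space.

\medskip\noindent\textbf{Step $\mathrm{LOC}(h)$.} Let $\xi(w)=\scp h{z-w}$. Under the current probability measure $\xi$ has mean zero. Let $\sigma$ be its standard deviation.
\begin{itemize}
\item If $\sigma\le1/2$, make a \emph{tilt}: $W\leftarrow We^{\xi}$.
\item If $\sigma>1/2$, make a \emph{cut}: $W\leftarrow W\,\mathbf 1_{\{\xi\ge-1/20\}}$.
\end{itemize}
Then recompute $z$. A run ends with its $k$th tilt.

\medskip
We use two known facts. First, a real random variable $\xi$ with a log-concave density, mean zero and standard deviation $\sigma>0$ satisfies
\begin{equation}\label{eq:LV}
\mathbb P(\xi\le0)\ge1/e,\qquad \mathbb P(|\xi|>t\sigma)\le e^{1-t}\quad(t\ge0),
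\end{equation}
and its density is at most $1/\sigma$~\cite[Section~5]{LV}. This applies to $\xi$ and $-\xi$ above, since marginals of log-concave densities are log-concave. Second, \v Sid\'ak's inequality~\cite{Sidak} states that centered jointly Gaussian variables $Z_i$ satisfy
$\mathbb P(|Z_i|\le a_i\text{ for all }i)\ge\prod_i\mathbb P(|Z_i|\le a_i)$.

The next lemma takes the place of the usual telescoping sum of squared distances.

\begin{lemma}\label{lem:loc}
Consider a run at any time before it is aborted, and let $n_c$ be the number of cuts so far. Let $\norm{x^*-x^0}\le R$, and assume that each cut satisfied
\begin{equation}\label{eq:margin}
\xi(x^*)\ge\frac1{4c}\norm h_{M^{-1}}^2-\frac1{40}
\end{equation}
with the metric $M$ at the time of that cut. Then
\begin{equation}\label{eq:regret}
\sum_{\mathrm{tilts}}\xi(x^*)+\frac{n_c}5\le\frac{9k}4 .
\end{equation}
\end{lemma}

\begin{proof}
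We estimate the mass $Z=\int W\,d\pi$ from both sides. By~\eqref{eq:LV}, a tilt multiplies $Z$ by
\[
\mathbb Ee^\xi\le1+\int_0^\infty e^t\,\mathbb P(|\xi|>t)\,dt\le1+\int_0^\infty e^{1-t}\,dt=1+e<4 .
\]
A cut removes the fraction
\[
\mathbb P(\xi<-1/20)\ge\frac1e-\frac1{20\sigma}>\frac14
\]
of the mass and keeps at least the fraction $1/e$. There are at most $k$ tilts, so
\begin{equation}\label{eq:Zupper}
0<Z\le4^k(3/4)^{n_c}.
\end{equation}

Now let $M$ be the latest metric and put $\eta=160c=k/(mR^2)$. The metrics increase, so~\eqref{eq:margin} also holds with this $M$. For every cut we obtain
\begin{equation}\label{eq:slab}
\xi(x^*)+\frac1{20}\ge\frac{40}\eta\norm h_{M^{-1}}^2+\frac1{40}\ge\frac2{\sqrt\eta}\norm h_{M^{-1}}.
\end{equation}
Choose $V$ so that it also contains $x^*-x^0$ and the range of $M-m\id$, and let
\[
S=\big\{v\in V:\ |\scp hv|\le2\eta^{-1/2}\norm h_{M^{-1}}\text{ for every cut}\big\}.
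\]
By~\eqref{eq:slab}, no point of $x^*+S$ has been cut off.

Let $\varphi$ be the density of the centered Gaussian on $V$ with covariance $(\eta m)^{-1}\id=(R^2/k)\id$. For $v\in S$, the density of $W\pi$ at $x^*+v$ equals
\[
\exp\Big(\sum_{\mathrm{tilts}}\xi(x^*)-\frac k{2R^2}\norm{x^*-x^0}^2\Big)\,e^{\scp bv}\,\varphi(v)
\]
for some fixed $b\in V$. Since $S$ and $\varphi$ are symmetric, $\int_Se^{\scp bv}\varphi\,dv\ge\int_S\varphi\,dv$. Since $M\ge m\id$, we have $\varphi\ge\det(M/m)^{-1/2}\varphi_M$, where $\varphi_M$ is the centered Gaussian density with covariance $(\eta M)^{-1}$.

Under $\varphi_M$, each constraint defining $S$ allows two standard deviations and so holds with probability at least $0.95$. \v Sid\'ak's inequality and $\det(M/m)\le2^k$ give
\[
Z\ge\exp\Big(\sum_{\mathrm{tilts}}\xi(x^*)-\frac k2\Big)\,2^{-k/2}\,0.95^{\,n_c}.
\]
Compare this with~\eqref{eq:Zupper}, and use $\log(0.95/0.75)>\frac15$ and $\log4+\frac12+\frac12\log2<\frac94$.
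\end{proof}

The metric enters this estimate only through its determinant. We never need $M$ to approximate $L$, and we never need a bound on $\norm{x^0-x^*}_M$.

\subsection{Convex minimization}

Let $A=\partial G$ and $B=\nabla Q$. Put
\[
a_j=c(j+1),\qquad t_j=\tfrac c2\,j(j+1),
\]
so that $t_{j+1}=t_j+a_j$ and $a_j^2\le2c\,t_{j+1}$. A run starts with $x=x^0$ and $j=0$. While $j<k$, it computes
\begin{equation}\label{eq:alg}
\begin{cases}
y=x+\frac2{j+2}(z-x),\\
(p,g)=\mathrm{FB}(y),
\end{cases}
\end{equation}
and then proceeds as follows.
\begin{enumerate}[(a)]
\item If $t_j\scp g{x-p}>1/40$, set $x\leftarrow p$. We call this a \emph{descent step}.
\item Otherwise call $\mathrm{LOC}(a_jg)$. After a tilt, set $x\leftarrow p$ and $j\leftarrow j+1$. After a cut, keep $x$ and $j$.
\end{enumerate}
The run returns $x$. It uses no function values.

\begin{theorem}\label{thm:min}
Let $\nabla Q$ be co-coercive with respect to $L$, and let $F$ have a minimizer within distance $R$ of $x^0$. Perform runs of~\eqref{eq:alg} with $k=1,2,4,\dots$ and $m=\eps k^2/(720R^2)$ until one is not aborted. Then the output satisfies $F(x)-\min F\le\eps$, and the total number of evaluations of $\nabla Q$ is at most $C(1+\Nmin)$.
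\end{theorem}

\begin{proof}
Consider one iteration of a run. Let $h=a_jg$ and $\xi(w)=\scp h{z-w}$. Since $t_{j+1}y=t_jx+a_jz$, we have
\begin{equation}\label{eq:identity}
\xi(x^*)=t_{j+1}\scp g{y-p}-t_j\scp g{x-p}+a_j\scp g{p-x^*}.
\end{equation}
Write $\Delta=F-\min F$. As $g\in\partial F(p)$,
\begin{equation}\label{eq:convex}
\scp g{x-p}\le\Delta(x)-\Delta(p),\qquad \scp g{p-x^*}\ge\Delta(p)\ge0 .
\end{equation}
We follow the quantity $t_j\Delta(x)$, which we read as zero while $j=0$.

In a descent step it decreases by more than $1/40$, by~\eqref{eq:convex}. In a tilt it increases by at most $\xi(x^*)$, since \eqref{eq:hpe}, \eqref{eq:identity} and~\eqref{eq:convex} give
\[
\xi(x^*)\ge t_{j+1}\Delta(p)-t_j\Delta(x).
\]
In a cut it is unchanged. Moreover, the test in (a) has failed, so that
\[
\xi(x^*)\ge\frac{t_{j+1}}{2a_j^2}\norm h_{M^{-1}}^2-\frac1{40}\ge\frac1{4c}\norm h_{M^{-1}}^2-\frac1{40}.
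\]
This is~\eqref{eq:margin}. If $n_d$ denotes the number of descent steps, Lemma~\ref{lem:loc} shows that after every iteration
\begin{equation}\label{eq:main}
t_j\Delta(x)+\frac{n_d}{40}+\frac{n_c}5\le\frac{9k}4 .
\end{equation}
Hence $n_d+n_c\le90k$, and a run calls $\mathrm{FB}$ at most $91k$ times. Including rejected steps, it makes at most $184k$ evaluations, whether or not it is aborted. If it is not aborted, it ends with $j=k$, and \eqref{eq:main} and~\eqref{eq:c} give
\[
\Delta(x)\le\frac{9k}{4t_k}\le\frac{720\,mR^2}{k^2}=\eps .
\]

Finally let $k>54\Nmin$. Then there is an $m'>0$ with $k>54R\sqrt{m'/\eps}$ and $k>54D(m')$. The first inequality gives $m/4=\eps k^2/(2880R^2)\ge m'$. Thus $3D(m/4)\le k$, and the run is not aborted by~\eqref{eq:noabort}. Summing the costs over the powers of two completes the proof.
\end{proof}

\begin{remark}
If only tilts occur, the measure stays Gaussian and $z=x^0-(R^2/k)\sum_ja_jg_j$, where $g_j$ is the vector used in the tilt with index $j$. Then~\eqref{eq:alg} is an accelerated proximal method of the type studied in~\cite{Gueler,MS}. The cuts play the role of the null steps of a bundle method; see~\cite{Lan} for accelerated methods of that kind.
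\end{remark}

\subsection{Monotone inclusions}

For general $A$ and $B$ there is no objective function to decrease. We first treat the strongly monotone case. Let
\[
K(\nu)=\inf_{m>0}\{m/\nu+D(m)\},
\]
so that $\Ninc=K(\eps/R)$. The function $K$ is non-increasing, and $K(\nu/a)\le aK(\nu)$ for $a\ge1$.

\begin{lemma}\label{lem:strong}
Let $A$ be $\mu$-strongly monotone, let $B$ satisfy~\eqref{eq:coco}, and let $\norm{x^0-x^*}\le R$. Given $R$, $\mu$ and $q\ge1$, one can compute a point within distance $R/q$ of $x^*$ with at most $C(1+K(\mu/q^2))$ evaluations of $B$.
\end{lemma}

\begin{proof}
Let a run repeat the two steps $(p,g)=\mathrm{FB}(z)$ and $\mathrm{LOC}(cg)$. It returns the mean $\bar p$ of the $k$ points $p$ at which a tilt was made. With $h=cg$, inequality~\eqref{eq:hpe} and strong monotonicity give
\[
\xi(x^*)=c\scp g{z-p}+c\scp g{p-x^*}\ge\frac1{2c}\norm h_{M^{-1}}^2+c\mu\norm{p-x^*}^2 .
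\]
So~\eqref{eq:margin} holds and all terms in~\eqref{eq:regret} are non-negative. It follows that $n_c\le12k$, so the run costs at most $Ck$ evaluations. If it is not aborted, then
\[
\norm{\bar p-x^*}^2\le\frac1k\sum_{\mathrm{tilts}}\norm{p-x^*}^2\le\frac9{4c\mu}=\frac{360\,mR^2}{k\mu}.
\]
Use $m=k\mu/(360q^2)$ and $k=1,2,4,\dots$. As in the proof of Theorem~\ref{thm:min}, a run with $k>1440K(\mu/q^2)$ is not aborted.
\end{proof}

We pass to the general case by recursive regularization, an idea of Allen-Zhu~\cite{AZ} that Chen and Luo~\cite{CL} applied to saddle-point problems. Define
\[
r_0=1,\quad q_i=4r_i^{1/8},\quad r_{i+1}=q_ir_i,\quad R_i=\frac R{r_i},\quad \mu_i=\frac{\eps\sqrt{r_i}}{4R},
\]
and let $A_0=A$. Stage $i=0,1,\dots$ consists of two steps.
\begin{enumerate}
\item Put $A_{i+1}=A_i+\mu_i(\,\cdot\,-x^i)$. Apply Lemma~\ref{lem:strong} to $A_{i+1}+B$ with starting point $x^i$ and parameters $R_i,\mu_i,q_i$. Call the result $x^{i+1}$.
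\item Compute $p=(\mu_i\id+A)^{-1}(\mu_i\id-B)(x^{i+1})$ and $g=\mu_i(x^{i+1}-p)-Bx^{i+1}+Bp$. Stop if $\norm g\le\eps$.
\end{enumerate}
A backward step for $A_{i+1}$ is a backward step for $A$, with a multiple of the identity added to the metric.

\begin{theorem}\label{thm:inc}
Let $A$ be maximal monotone, let $B$ be co-coercive with respect to $L$, and let $A+B$ have a zero within distance $R$ of $x^0$. The above algorithm returns $p$ and $g\in(A+B)(p)$ with $\norm g\le\eps$. For some $I\le C\log\log(16+\norm LR/\eps)$, the number of evaluations of $B$ is at most
\begin{equation}\label{eq:inccost}
C\sum_{i=0}^{I}\big(1+K(2^{i/2}\eps/R)\big)\ \le\ C\,(I+1)(1+\Ninc).
\end{equation}
\end{theorem}

\begin{proof}
Let $x_0^*=x^*$, and let $x_i^*$ be the zero of $A_i+B$ for $i\ge1$. We show by induction that $\norm{x^i-x_i^*}\le R_i$. The point $x_{i+1}^*$ is the image of $x^i$ under a resolvent of $A_i+B$. This resolvent is firmly nonexpansive and fixes $x_i^*$, so
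\[
\norm{x_{i+1}^*-x^i}\le\norm{x_i^*-x^i}\le R_i .
\]
Thus Lemma~\ref{lem:strong} applies and gives $\norm{x^{i+1}-x_{i+1}^*}\le R_{i+1}$.

Since $q_l\ge4$, we get $\norm{x^{l+1}-x^l}\le\frac54R_l$, and hence $\norm{x_{i+1}^*-x^l}\le\frac53R_l$ for $l\le i$. Also $r_l\ge4^l$, so that $\mu_lR_l\le2^{-l}\eps/4$. Therefore
\[
v=-\sum_{l\le i}\mu_l(x_{i+1}^*-x^l)\in(A+B)(x_{i+1}^*)
\qquad\text{satisfies}\qquad\norm v\le\tfrac56\eps .
\]

Suppose that $\mu_i\ge\norm L$. Then $\id-B/\mu_i$ is nonexpansive, and so is the forward-backward map of step 2. This map moves $x_{i+1}^*$ by at most $\norm v/\mu_i$. It follows that
\[
\norm g\le\mu_i\norm{x^{i+1}-p}\le2\mu_iR_{i+1}+\norm v\le\tfrac18\eps+\tfrac56\eps<\eps .
\]
So the algorithm stops at the latest when $\mu_i\ge\norm L$. Since $\log r_i\ge(9/8)^{i-1}\log4$ for $i\ge1$, this gives the bound on $I$. Finally,
\[
\frac{\mu_i}{q_i^2}=\frac{\eps\,r_i^{1/4}}{64R}\ge\frac{2^{i/2}\eps}{64R},
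\]
and~\eqref{eq:inccost} follows from Lemma~\ref{lem:strong}.
\end{proof}

\begin{remark}\label{rem:cost}
Besides evaluations of $B$, the algorithms need two operations. The first is the backward step in a metric that is a multiple of the identity plus a finite-rank map; it is explicit for $A=0$. The second is the computation of $z$ and $\sigma$. These are moments of a Gaussian restricted to a polyhedron, in a dimension bounded by the number of evaluations, whatever the dimension of $X$.

The moments need not be exact. It suffices that $|\mathbb E\xi|\le\sigma/100$, that tilts have $\sigma\le0.5$, and that cuts have $\sigma\ge0.49$. The factors $4$ and $3/4$ in~\eqref{eq:Zupper} remain valid, and nothing else in the proofs changes. Such estimates can be obtained from polynomial-time samplers for log-concave densities~\cite{BV,LV}. An iteration is nevertheless much more expensive than one of~\eqref{eq:LP}, and we make no claim about practical running times.
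\end{remark}

\section{Lower complexity bounds}\label{sec:lower}

We now take $A=0$ and consider arbitrary deterministic methods that know $L$, $R$ and $x^0$. Such a method chooses its query points and its output from the previous answers. If $B=\nabla Q$, an answer also contains the value of $Q$.

The first construction below combines the nested boxes of Nemirovski and Yudin~\cite{NY} with local smoothing as in Guzm\'an and Nemirovski~\cite{GN}. Each eigendirection is used at a number of scales proportional to $1+\log(\lambda_i/m)$. The second is the shift operator used by Park and Ryu~\cite{ParkRyu}.

\begin{theorem}\label{thm:lower}
Let $m>0$, and consider a deterministic method that makes fewer than $k$ evaluations and outputs $\hat x$.
\begin{enumerate}[(i)]
\item If $D(m)>7k$ or $\lambda_k>m$, there is a convex function $Q$ such that $\nabla Q$ satisfies~\eqref{eq:coco}, $Q$ has a minimizer within distance $R$ of $x^0$, and
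\[
Q(\hat x)-\min Q\ge\frac{mR^2}{360k^2},\qquad\norm{\nabla Q(\hat x)}\ge\frac{mR}{960k^2}.
\]
\item If $\lambda_{2k}>m$, there is an affine $B$ that satisfies~\eqref{eq:coco}, has a zero within distance $R$ of $x^0$, and has $\norm{B\hat x}\ge mR/k$.
\end{enumerate}
\end{theorem}

\begin{proof}
We regard the output as a further query and add arbitrary queries, so that there are exactly $k$.

\emph{Reduction to $\R^n$.} Let $e_1,\dots,e_n$ be orthonormal eigenvectors of a finite-dimensional compression of $L$, with eigenvalues $l_i>m$. Define $J:X\to\R^n$ by $(Jw)_i=\scp{Le_i}w/\sqrt{l_i}$. The vectors $L^{1/2}e_i/\sqrt{l_i}$ are orthonormal, so $\norm{Jw}^2\le\scp{Lw}w$. Hence, if $\widetilde B$ is $1$-co-coercive on $\R^n$, then
\[
Bx=J^*\widetilde B(J(x-x^0))
\]
satisfies~\eqref{eq:coco}. Moreover, $Je_i$ is $\sqrt{l_i}$ times the $i$th unit vector. It follows that a zero $y^*$ of $\widetilde B$ gives a zero $x^*=x^0+\sum_iy_i^*e_i/\sqrt{l_i}$ of $B$, and that
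\begin{equation}\label{eq:transfer}
\norm{x^*-x^0}^2=\sum_i(y_i^*)^2/l_i,\qquad\norm{J^*g}\ge\sqrt m\,\norm g\quad(g\in\R^n).
\end{equation}
It suffices to answer the queries $y=J(x-x^0)$.

\emph{Construction for (i).} By the definition of the $\lambda_i$, any finite number of them can be approximated by the eigenvalues of one compression. Since $\log1024<7$, either hypothesis allows us to choose the $e_i$ and integers $b_i\ge1$ such that
\[
\sum_{i=1}^nb_i=k,\qquad l_i\ge1024^{\,b_i-1}m .
\]
In particular $n\le k$. Let $\bar b=\max_ib_i$, and for $0\le b\le\bar b$ put
\[
w_b=32^{\,b-1}\frac R3\sqrt{\frac mk},\qquad\rho_b=\frac{w_b}{20k}.
\]
We pass through the levels $b=\bar b,\dots,1$. Level $b$ has a center $o^b$ and a height $v_b$, starting from $o^{\bar b}=0$ and $v_{\bar b}=0$. It answers one query for each index in $I_b=\{i:b_i\ge b\}$, which makes $k$ queries in total.

Write $d_b(y)=\norm{y-o^b}_\infty$. At the start of level $b$ we reveal the function
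\[
\omega_b=v_b+\rho_b(2d_b-6w_b).
\]
At the $j$th query $y$ of this level, choose an index $i\in I_b$ that maximizes $|y_i-o_i^b|$ among those not yet used at this level. Choose a sign $s_i$ with $s_i(y_i-o_i^b)\ge0$, and reveal the affine function
\[
\ell(y')=v_b+\rho_b\big(s_i(y_i'-o_i^b)-5j\rho_b\big).
\]
Answer with the value and gradient at $y$ of the Moreau envelope, with parameter one, of the maximum of all functions revealed so far.

At the end of the level put $v_{b-1}=v_b-\rho_bw_b$ and $o_i^{b-1}=o_i^b-2w_bs_i$ for $i\in I_b$. The other coordinates of the center stay the same. Level $0$ consists of $\omega_0$ alone. Let $\phi$ be the maximum of all these functions, and let
\[
f(y)=\min_p\big\{\phi(p)+\tfrac12\norm{p-y}^2\big\}.
\]
Then $f$ is convex and $\widetilde B=\nabla f$ is $1$-co-coercive. We take $Q(x)=f(J(x-x^0))$.

\emph{Active functions.} Call a function active at a point if it equals $\phi$ there. Let $\phi_b$ be the maximum of the functions of levels at most $b$, and let $\Omega_b=\{d_b\le6w_b\}$. By induction on $b$ we have $\phi_b\le v_b+2\rho_bd_b$. Indeed, this bound for $b-1$ and $d_{b-1}\le d_b+2w_b$ give
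\[
\phi_{b-1}\le v_b+\rho_b\big(\tfrac1{16}d_b-\tfrac78w_b\big),
\]
and the affine functions of level $b$ are at most $v_b+\rho_bd_b$. We obtain three facts for $b\ge1$.
\begin{enumerate}[(a)]
\item Outside $\Omega_b$, the function $\omega_b$ strictly exceeds all other functions of levels at most $b$.
\item On $\Omega_b$, we have $\phi_{b-1}\le v_b-\frac12\rho_bw_b$.
\item We have $\Omega_{b-1}\subset\Omega_b$, and no function of level $b$ is active on $\Omega_{b-1}$.
\end{enumerate}
For (c), note that $d_b\le(2+\frac6{32})w_b$ on $\Omega_{b-1}$. There, all functions of level $b$ are at most $v_b-\frac{13}8\rho_bw_b$, whereas $\omega_{b-1}\ge v_b-(1+\frac6{1024})\rho_bw_b$. By (c), only functions of levels at most $b$ are active on $\Omega_b$, for every $b\ge0$.

\emph{Consistency of the answers.} Let $y$ be a query of level $b$, let $\ell$ be the affine function revealed for it, and let $p$ be the minimizer in the definition of $f(y)$. Suppose that a function not yet revealed at this query is active at $p$. By (a), $p\in\Omega_b$. All active functions there are $2\rho_b$-Lipschitz, and $y-p\in\partial\phi(p)$. Hence $\norm{y-p}\le2\rho_b$.

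Every later affine function $\ell'$ of level $b$ satisfies $\ell(y)-\ell'(y)\ge5\rho_b^2$, and therefore $\ell(p)>\ell'(p)$. Furthermore, by (b),
\[
\ell(p)\ge v_b-(5k+2)\rho_b^2>v_b-\tfrac12\rho_bw_b\ge\phi_{b-1}(p).
\]
This is a contradiction. So $\phi$ agrees near $p$ with the maximum of the revealed functions. By convexity, the two have the same proximal point and the same envelope value at $y$. Thus the answer given was $(f(y),\nabla f(y))$.

\emph{The error.} We have $\phi\ge\omega_0$, with equality on $\Omega_0$. So $o^0$ minimizes $\phi$ and $f$, and $\min f<v_0\le v_b-\rho_bw_b$. For the query $y$ above,
\[
f(y)\ge\ell(y)-\tfrac12\rho_b^2\ge v_b-\tfrac12\rho_bw_b .
\]
Therefore $f(y)-\min f\ge\frac12\rho_1w_1=mR^2/(360k^2)$.

Next, $p\ne o^0$, since $\omega_0$ is not active at $p$. The vector $g=\nabla f(y)\in\partial\phi(p)$ satisfies
\[
\scp g{p-o^0}\ge\phi(p)-\phi(o^0)\ge2\rho_0\norm{p-o^0}_\infty .
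\]
Hence $\norm g\ge\norm g_1/\sqrt k\ge2\rho_0/\sqrt k=R\sqrt m/(960k^2)$. Finally, $|o_i^0|\le2\sum_{1\le b\le b_i}w_b\le3w_{b_i}$, so that $\sum_i(o_i^0)^2/l_i\le9nw_1^2/m\le R^2$. With~\eqref{eq:transfer} this proves (i).

\emph{Proof of (ii).} Take $n=2k$ and $a=2R\sqrt{m/k}$. For orthonormal vectors $u_1,\dots,u_k\in\R^n$, let
\[
Ty=\big(a-\scp{u_k}y\big)u_1+\sum_{i<k}\scp{u_i}y\,u_{i+1},\qquad\widetilde B=\tfrac12(\id-T).
\]
The map $T$ is nonexpansive, so $\widetilde B$ is $1$-co-coercive. It vanishes at $y^*=\frac a2\sum_iu_i$, and $\norm{y^*}=R\sqrt m$.

At the $t$th query $y^t$, choose $u_t$ orthogonal to $y^1,\dots,y^t$ and to $u_1,\dots,u_{t-1}$. Then $Ty^t$ depends only on $u_1,\dots,u_t$, so the answers are consistent. As $u_k\perp y^t$, we have $\scp{Ty^t-y^t}{\sum_iu_i}=a$. Thus $\norm{\widetilde By^t}\ge a/(2\sqrt k)=R\sqrt m/k$, and~\eqref{eq:transfer} gives (ii).
\end{proof}

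\begin{corollary}\label{cor:lower}
Let a deterministic method make fewer than $k$ evaluations on every instance with the given $L$ and $R$. If it always solves~\eqref{eq:min} to accuracy $\eps$, then $k\ge\Nmin/27$. If it always reaches a residual of at most $\eps$ in~\eqref{eq:inclusion}, then $\Ninc\le8k+2k\log(1000k)$.
\end{corollary}

\begin{proof}
In the first case let $m=400\eps k^2/R^2$. Theorem~\ref{thm:lower}(i) forces $D(m)\le7k$, so $\Nmin\le20k+7k$.

In the second case let $m=\eps k/R$. Part (ii) forces $\lambda_{2k}\le m$, and part (i) forces $D(1000km)\le7k$. Hence $D(m)\le7k+2k\log(1000k)$, and $\Ninc\le k+D(m)$.
\end{proof}

Theorem~\ref{thm:min} and Corollary~\ref{cor:lower} determine the deterministic complexity of~\eqref{eq:min} for every $L$. They also show that knowing $L$ is worth no more than a constant factor.

\section{Application to particular problem classes}\label{sec:appl}

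\subsection{Polynomially decaying spectra}

For these spectra the logarithmic factors in the bounds for inclusions disappear.

\begin{corollary}\label{cor:poly}
Let $s\ge0$, $k\ge1$ and $\Lambda_k=\max_{i\le k}(i/k)^s\lambda_i$. With at most $C_sk$ evaluations, where $C_s$ depends only on $s$, the algorithms of Theorems~\ref{thm:min} and~\ref{thm:inc} reach the accuracies
\[
\eps=\Lambda_kR^2/k^2\qquad\text{and}\qquad\eps=\Lambda_kR/k,
\]
respectively. If $\lambda_i\asymp i^{-s}$, the deterministic complexities of the two problems are of exact order $(R^2/\eps)^{1/(2+s)}$ and $(R/\eps)^{1/(1+s)}$ as $\eps\to0$.
\end{corollary}

\begin{proof}
For an integer $1\le l\le k$ let $m=\Lambda_k(k/l)^s$. Then $\lambda_i\le m(l/i)^s$ for $i\le l$, and $\lambda_i\le m$ for $i\ge l$. Hence
\[
D(m)\le s\sum_{i\le l}\log(l/i)\le sl .
\]
For the first accuracy, the choice $l=k$ gives $\Nmin\le(1+s)k$. For the second, let $q\ge1$ and $l=\lceil kq^{-1/(1+s)}\rceil$. Then
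\[
K(q\Lambda_k/k)\le\frac kq\Big(\frac kl\Big)^s+sl\le(1+s)\,kq^{-1/(1+s)}+s .
\]
Also $\norm LR/\eps\le k^{1+s}$. So the sum in~\eqref{eq:inccost} is at most $C_sk$. The lower bounds follow from Theorem~\ref{thm:lower} with $m=\lambda_k/2$ and $m=\lambda_{2k}/2$.
\end{proof}

\subsection{Recovering and improving known rates}

The same algorithms cover all of the following cases.
\begin{itemize}
\item \textbf{Accelerated and anchored methods:} The choice $s=0$ gives $\Lambda_k=\norm L$. We recover the orders $\norm LR^2/k^2$ and $\norm LR/k$.

\item \textbf{Cutting plane methods:} If $L$ has rank $n$, the choice $m=\eps n^2/R^2$ gives
\[
\Nmin\le n+n\log_+\frac{\norm LR^2}{\eps n^2}.
\]

\item \textbf{Finite trace:} The choice $s=1$ gives $\Lambda_k\le\tr(L)/k$. We obtain the rates $\tr(L)R^2/k^3$ and $\tr(L)R/k^2$.

\item \textbf{Outlying eigenvalues:} Let $F$ be $\mu$-strongly convex. Theorem~\ref{thm:min} with $\eps=\mu R^2/8$ halves the bound on the distance to $x^*$. For every $j$ with $\lambda_{j+1}>0$, this costs at most
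\[
C\Big(1+\sqrt{\lambda_{j+1}/\mu}+\sum_{i\le j}\log(\lambda_i/\lambda_{j+1})\Big)
\]
evaluations. This is a nonlinear counterpart of the estimates in~\cite{AL}. By Lemma~\ref{lem:strong}, the same bound without the square root holds for inclusions with $\mu$-strongly monotone $A$.

\item \textbf{Saddle-point problems:} In the convex-concave problems of~\cite{LP}, the coupling is part of $A$ and $B=(\nabla Q,\nabla P^*)$. Theorem~\ref{thm:inc} bounds the number of gradient evaluations by the joint spectrum of the two co-coercivity maps.

\item \textbf{Deconvolution:} Let $Q(u)=\psi(Hu)$, where $\psi$ is convex with a $1$-Lipschitz gradient, for example a Huber data term. Then $L=H^*H$. If $H$ is a periodic convolution in two dimensions with Fourier coefficients $O(|\omega|^{-s})$, then $\lambda_i=O(i^{-s})$. For any convex regularizer $G$, including the total variation, $O(k)$ gradient evaluations give an error $O(R^2/k^{2+s})$.
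\end{itemize}

\subsection{Preconditioning}

We finally show that these gains cannot come from a preconditioner fixed in advance. The argument is the usual one for methods with predetermined coefficients; see~\cite{AS}.

\begin{proposition}\label{prop:fixed}
Let $A=0$ and $x^{-1}=x^0$. Let the parameters $\alpha_k$ and $M_k$ in~\eqref{eq:LP} depend on $L$ and $R$ but not on the observed gradients. Then the supremum of $Q(x^k)-\min Q$ over all admissible $Q$ is at least $\norm LR^2/(2(2k+1)^2)$.
\end{proposition}

\begin{proof}
Take a unit vector $e$ with $l=\scp{Le}e>0$, and put $x^*=x^0+Re$. For $\theta\in[0,1]$, the function
\[
Q_\theta(x)=\frac\theta{2l}\scp{Le}{x-x^*}^2
\]
is admissible. By induction, $\scp{Le}{x^k-x^*}=-lR\,P(\theta)$ for a polynomial $P$ of degree at most $k$ with $P(0)=1$. The polynomial $tP(t^2)$ has degree at most $2k+1$ and derivative $1$ at zero. By Bernstein's inequality, its maximum modulus on $[-1,1]$ is at least $1/(2k+1)$. Hence
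\[
\max_\theta Q_\theta(x^k)=\max_\theta\tfrac12lR^2\,\theta P(\theta)^2\ge\frac{lR^2}{2(2k+1)^2}.
\]
Now let $l\to\norm L$.
\end{proof}

\section{Conclusion}

We have shown that co-coercivity with respect to a linear map is enough for the spectral convergence rates known from conjugate gradients. A single algorithm is optimal for composite convex minimization, up to an absolute constant, for all maps $L$ at once. For monotone inclusions our bounds are sharp for polynomially decaying spectra, and they leave a logarithmic gap in general.

Closing this gap and extending the lower bounds to randomized methods remain open. For applications, the main question is whether the barycenter can be replaced by a cheap update with the same guarantee.

\end{document}
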